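# Root-n Limit Theory for Minimum Density Power Divergence Estimators in Singular Models, with Application to Normal Mixtures

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The limit theorem of Basu, Harris, Hjort & Jones for the minimum density power divergence estimator is extended to models that need not be identifiable, finite-dimensional or compact, and that may have singular curvature. A Hilbert space condition, which holds locally under their assumptions, gives an excess divergence of order $1/n$. It also gives a limit law when the rescaled divergence converges and the limiting criterion has a unique optimum. For tuning parameter $0<\alpha\le1$ the condition follows from inequalities that involve no parameter derivatives. When the true density is a finite normal location mixture in any dimension, the global minimiser over all such mixtures, with no bound on the number or position of the components, converges at the root-$n$ rate to a limit which we identify. The analogue of the log-likelihood ratio also converges, although it is known to diverge at $\alpha=0$. The rate persists on the line for every true distribution with sufficiently light tails, and for correctly specified mixtures with a bounded number of components whose unknown covariance matrices are bounded below.

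*Some key words:* Density power divergence; Loss of identifiability; Nonparametric mixture; Singular information; Tangent cone.

## 1. INTRODUCTION

Basu, Harris, Hjort & Jones (1998) introduced the density power divergences $d_\alpha$, whose minimisation gives maximum likelihood at $\alpha=0$ and robust estimators for $\alpha>0$. Their Theorem 2.2 supplies a consistent sequence of estimators with $n^{1/2}(\hat\theta-\theta)\to N(0,J^{-1}KJ^{-1})$. The parameter is finite-dimensional, the best fitting value $\theta$ is unique and interior, the model has three dominated derivatives, and the curvature matrix $J$ is positive definite. Juárez & Schucany (2006) replaced the third derivatives by a Lipschitz condition, and Roy, Basu, Ghosh & Basu (2026) treated a much larger class of divergences. Both keep a unique finite-dimensional $\theta$ and a nonsingular $J$. These requirements fail for a mixture with more components than the data need, although mixtures are a natural application of the method (Fujisawa & Eguchi, 2006).

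For maximum likelihood there is a theory of such singular models (Dacunha-Castelle & Gassiat, 1999; Liu & Shao, 2003; Gassiat & van Handel, 2014), but its application to normal mixtures requires the means to lie in a bounded set. The restriction cannot be removed. Hartigan (1985) showed that the log-likelihood ratio diverges for two components, and its order is $\log\log n$ (Liu & Shao, 2004). With no bound on the number of components, Saha & Guntuboyina (2020) obtained the parametric rate at finite mixtures up to logarithmic factors. The closest work to ours is that of Zhang & Volgushev (2025), who obtained a limit for the likelihood ratio at finite mixtures when the means are again confined to a bounded set. For $\alpha=1$, Gadat, Kahn, Marteau & Maugis-Rabusseau (2020) gave rates, with logarithmic factors, in a two-component model.

We show that, for $0<\alpha\le1$, neither the bounded set nor the logarithms are needed. Theorem 2·1 is a general limit theorem containing that of Basu et al.; its proof follows the lines of Chernoff (1954) and Geyer (1994). The main new step is Theorem 2·2. It verifies the hypothesis of Theorem 2·1 over the whole model, under growth, smoothness and tail conditions, whenever the derivatives in $x$ of a difference of model densities are controlled by its local integral. When the model is correct, the tail condition is that the true density $g$ satisfies $\int g^{\alpha-\eta}<\infty$ for some $\eta>0$. This is where the downweighting by $\alpha>0$ is used.

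Section 2 contains the general theory. Section 3 treats the model of all normal location mixtures, first at a finite mixture and then for light-tailed distributions on the line, and ends with mixtures having unknown covariance matrices. Limitations are collected in §4.

## 2. LIMIT THEORY WITHOUT A CURVATURE MATRIX

### 2·1. The estimator

Let $X_1,\ldots,X_n$ be a random sample from $G$, with empirical distribution $G_n$, and write $Gh=\int h\,dG$. The model is $\{f_t:t\in\Omega\}$, where $\Omega$ is any set. We allow $\int f_t<1$, since mixing mass can escape to infinity. For $\alpha>0$, the criterion of Basu et al., divided by $1+\alpha$, is
$$H_n(t)=\frac1{1+\alpha}\int f_t^{1+\alpha}\,dx-\frac1\alpha\,G_nf_t^\alpha .$$
Let $H(t)$, assumed finite, be the same expression with $G$ in place of $G_n$, and let $\theta$ be any minimiser of $H$. With $R(t)=H(t)-H(\theta)$ and $v_t=(f_t^\alpha-f_\theta^\alpha)/\alpha$,
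$$H_n(t)-H_n(\theta)=R(t)-(G_n-G)v_t. \tag{2.1}$$
The estimator $\hat\theta$ is any measurable choice with $nH_n(\hat\theta)\le n\inf_\Omega H_n+\epsilon_n$, for constants $\epsilon_n\to0$, and $\hat f=f_{\hat\theta}$. The analogue of the log-likelihood ratio is
$$S_n=n\{H_n(\theta)-\inf_\Omega H_n\}.$$
Outer probability is understood for any nonmeasurable supremum. The letters $c$ and $C$ denote positive constants, free of $n$, $t$ and $x$, which may change from line to line.

If $G$ has density $g=f_\theta$, then $R(t)=d_\alpha(g,f_t)/(1+\alpha)=\int\rho(f_t,g)\,dx$, where $\rho(f,g)=\int_g^fz^{\alpha-1}(z-g)\,dz$. For $\alpha\le1$,
$$\tfrac12(f-g)^2(f+g)^{\alpha-1}\le\rho(f,g)\le\alpha^{-1}(f-g)^2g^{\alpha-1}. \tag{2.2}$$
The first inequality holds because $z\le f+g$. The second follows from $\rho\le(f-g)(f^\alpha-g^\alpha)/\alpha$.

### 2·2. A general limit theorem

Make the following assumption.

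B0: There are a separable Hilbert space $\mathcal H$, a measurable $\mathcal H$-valued function $\kappa$ with $E\|\kappa(X)\|^2<\infty$, and elements $h_t\in\mathcal H$, such that
$$v_t(x)=\langle h_t,\kappa(x)\rangle+e_t(x),\qquad\|h_t\|^2\le c_0R(t),$$
and $\Delta_n=\sup_t|(G_n-G)e_t|/R(t)\to0$ in probability, with $0/0=0$.

Put $Z_n=n^{-1/2}\sum_i\{\kappa(X_i)-E\kappa(X)\}$. Then $E\|Z_n\|^2\le E\|\kappa(X)\|^2$. By the central limit theorem for square integrable Hilbert-valued variables (Ledoux & Talagrand, 1991, Ch. 10), $Z_n$ converges in distribution to a centred Gaussian element $Z$.

Call $I:\mathcal H\to[0,\infty]$ the *local divergence* if it has two properties.

L1: If $n^{1/2}h_{t_n}\to h$ weakly along a subsequence, then $\liminf nR(t_n)\ge I(h)$ along it.

L2: If $I(h)<\infty$, there are $t_n$ with $n^{1/2}h_{t_n}\to h$ weakly and $nR(t_n)\to I(h)$.

**THEOREM 2·1.** *Let $\alpha>0$ and assume B0.*

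*(i) Both $nR(\hat\theta)$ and $S_n$ are bounded in probability. If every $e_t$ is zero then, for every $n$,*
$$E\{nR(\hat\theta)\}\le c_0E\|\kappa(X)\|^2+2\epsilon_n,\qquad ES_n\le\tfrac14c_0E\|\kappa(X)\|^2 .$$

*(ii) If the local divergence $I$ exists, then $\langle Z,h\rangle-I(h)$ attains its maximum $S$, and $S_n\to S$ in distribution. If also the maximiser $\hat h$ is almost surely unique, the samples can be placed on one probability space so that, almost surely, $n^{1/2}h_{\hat\theta}\to\hat h$ weakly and $nR(\hat\theta)\to I(\hat h)$.*

*Proof.* By (2.1), $\Phi_n(t)=n\{H_n(\theta)-H_n(t)\}$ differs from $\langle Z_n,n^{1/2}h_t\rangle-nR(t)$ by at most $\Delta_nnR(t)$. Hence
$$\Phi_n(t)\le\|Z_n\|\{c_0nR(t)\}^{1/2}-(1-\Delta_n)nR(t). \tag{2.3}$$
Since $S_n=\sup\Phi_n$ and $\Phi_n(\hat\theta)\ge S_n-\epsilon_n\ge-\epsilon_n$, part (i) follows.

For (ii), the almost sure representation theorem (van der Vaart & Wellner, 1996, Theorem 1.10.4) allows us to suppose that $Z_n\to Z$ in norm and $\Delta_n\to0$ almost surely. Fix a sample point, and let $S=\sup_h\{\langle Z,h\rangle-I(h)\}$. Evaluating $\Phi_n$ on the sequences in L2 gives $\liminf S_n\ge S$.

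By (2.3), $nR(\hat\theta)$ is bounded, and therefore so is $n^{1/2}h_{\hat\theta}$. Every subsequence thus has a further subsequence along which $n^{1/2}h_{\hat\theta}$ has a weak limit $h^*$. Along it, L1 gives
$$\limsup S_n=\limsup\Phi_n(\hat\theta)\le\langle Z,h^*\rangle-I(h^*)\le S.$$
It follows that $S_n\to S$, that every such $h^*$ is a maximiser, and that $nR(\hat\theta)\to\langle Z,h^*\rangle-S=I(h^*)$ along the corresponding subsequence. Uniqueness of the maximiser gives convergence of the whole sequence. □

The theorem of Basu et al. is the case $\mathcal H=R^s$. Under their conditions A1–A5, take $\Omega$ to be a small closed ball about $\theta$, and put $h_t=t-\theta$ and $\kappa=\dot f_\theta f_\theta^{\alpha-1}$, the dot denoting the gradient in $t$. Their $J$ is the Hessian of $H$ at $\theta$, and their $K$, assumed finite, is the covariance matrix of $\kappa(X)$. Thus $R(t)\ge c|t-\theta|^2$ and $I(h)=\frac12h^TJh$. The function $e_t$ is a second-order Taylor remainder, and A5 gives a uniform law of large numbers for the second derivatives, so $\Delta_n\to0$. The limit is $\hat h=J^{-1}Z\sim N(0,J^{-1}KJ^{-1})$.

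### 2·3. Conditions on the densities alone

From now on $0<\alpha\le1$, the sample space is $R^d$, and $m=\lfloor d/2\rfloor+1$. Let $B_x$ be the unit ball centred at $x$, and write $[h]_x=\max_{|\beta|\le m}|\partial^\beta h(x)|$, with derivatives taken in $x$. Define
$$D(t)=\int(f_t-f_\theta)^2(f_t+f_\theta)^{\alpha-1}\,dy,$$
and let $D_x(t)$ be the same integral over $B_x$. The following conditions are imposed uniformly in $t\in\Omega$.

B1: $R(t)\ge cD(t)$.

B2: The $f_t$ are positive, uniformly bounded and $m$ times continuously differentiable in $x$. For each $\eta\in(0,1)$, $[f_t]_y\le C_\eta f_t(x)^{1-\eta}$ whenever $|x-y|\le1$.

B3: For each $\eta>0$, $[f_t-f_\theta]_x\le C_\eta f_\theta(x)^{-\eta}\int_{B_x}|f_t-f_\theta|\,dy$.

B4: $Gf_\theta^{\alpha-1-\eta_0}<\infty$ for some $\eta_0>0$.

Condition B1 replaces positive definiteness of $J$, and it is automatic in two cases. If $G$ has density $f_\theta$, it follows from (2.2). If the set $\{f_t\}$ is convex, it holds for every $G$. To see this, regard $H$ as a function of $f$, put $\bar f=(f_t+f_\theta)/2$, and note that $-f^\alpha$ is convex and that $z^{1+\alpha}/(1+\alpha)$ has second derivative $\alpha z^{\alpha-1}$. Hence
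$$R(t)\ge H(f_t)+H(f_\theta)-2H(\bar f)\ge\tfrac14\alpha D(t).$$

**THEOREM 2·2.** *Let $0<\alpha\le1$ and assume B1–B4. Then B0 holds with $e_t=0$ and $h_t=v_t$, in a space of functions for which $\langle h,\kappa(x)\rangle=h(x)$. Consequently $E\{nR(\hat\theta)\}$ and $ES_n$ are bounded in $n$. Moreover:*

*(i) $\hat f-f_\theta=O_p(n^{-1/2})$ uniformly on compact sets;*

*(ii) if $nR(t_n)$ is bounded, then $n^{1/2}v_{t_n}\to h$ weakly if and only if $n^{1/2}(f_{t_n}-f_\theta)\to hf_\theta^{1-\alpha}$ locally uniformly.*

*Proof.* Fix $x$ and $t$, and write $f=f_t$, $\gamma=f_\theta(x)$, $M=[f-f_\theta]_x$ and $\ell=\int_{B_x}|f-f_\theta|$. Let $a\lesssim b$ mean that $a\le C_\eta\gamma^{-\eta}b$ for every $\eta>0$, with $C_\eta$ free of $x$ and $t$. Then B2 gives $\sup_{y\in B_x}[f_\theta]_y\lesssim\gamma$, and B3 gives $M\lesssim\ell$.

By the Cauchy–Schwarz and Jensen inequalities,
$$\ell^2\le D_x\int_{B_x}(f+f_\theta)^{1-\alpha}\lesssim D_x(\ell+\gamma)^{1-\alpha}.$$
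The function $z^2(z+\gamma)^{\alpha-1}$ is increasing, and it grows by at most a factor $b^2$ when $z$ is multiplied by $b\ge1$. Therefore
$$M^2(M+\gamma)^{\alpha-1}\lesssim D_x. \tag{2.4}$$

We next show that
$$[v_t]_x\lesssim M(M+\gamma)^{\alpha-1}. \tag{2.5}$$
Suppose first that $M\ge\gamma/2$. A derivative of $f^\alpha$ is a linear combination of terms $f^{\alpha-j}\prod_{i=1}^j\partial^{\beta_i}f$, so B2 gives $[f^\alpha]_x\le C_\eta f(x)^{\alpha-\eta}$ for $0<\eta<\alpha$. The same holds for $f_\theta$. Since $f(x)\le3M$ and $\gamma\le2M$, we obtain $[v_t]_x\le C_\eta M^{\alpha-\eta}$. Hence $[v_t]_x\lesssim M^\alpha$, which is (2.5) in this case.

Suppose instead that $M<\gamma/2$. Write
$$v_t=(f-f_\theta)\int_0^1q_\tau^{\alpha-1}\,d\tau,\qquad q_\tau=f_\theta+\tau(f-f_\theta).$$
Here $q_\tau(x)\ge\gamma/2$ and $[q_\tau]_x\lesssim\gamma$, so $[q_\tau^{\alpha-1}]_x\lesssim\gamma^{\alpha-1}$. Leibniz's rule gives (2.5).

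Because $(M+\gamma)^{\alpha-1}\le\gamma^{\alpha-1}$, (2.4) and (2.5) imply that
$$[v_t]_x^2\le C_\eta f_\theta(x)^{\alpha-1-\eta}D_x(t). \tag{2.6}$$
Choose $\eta>0$ so that $(1-\alpha+\eta)/(1-\eta)\le1-\alpha+\eta_0$. Let $\mathcal H$ be the weighted Sobolev space with
$$\|h\|^2=\sum_{|\beta|\le m}\int(\partial^\beta h)^2f_\theta^{1-\alpha+\eta}\,dx .$$
Integrating (2.6) over $x$ and using B1 gives $\|v_t\|^2\le CD(t)\le c_0R(t)$.

Since $m>d/2$, Sobolev's inequality on $B_x$, followed by B2, gives
$$h(x)^2\le C\Big(\inf_{B_x}f_\theta\Big)^{\alpha-1-\eta}\|h\|^2\le Cf_\theta(x)^{\alpha-1-\eta_0}\|h\|^2 .$$
Evaluation at $x$ is therefore represented by an element $\kappa(x)$, which is weakly continuous in $x$ and hence measurable. By B4, $E\|\kappa(X)\|^2<\infty$. This proves B0.

As $M$ and $\gamma$ are bounded, (2.4) and B1 give $M^2\le CR(t)$ on compact sets, whence (i). For (ii), a bounded sequence in $\mathcal H$ converges weakly if and only if it converges pointwise, because the $\kappa(x)$ span a dense subspace. By (2.6) the functions $n^{1/2}v_{t_n}$ are locally equicontinuous, so pointwise convergence is locally uniform. Finally, $f_t=(f_\theta^\alpha+\alpha v_t)^{1/\alpha}$. □

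In this setting we write $W(h)=\langle Z,h\rangle$. It is a centred Gaussian process with covariance $\mathrm{cov}_G\{h(X),h'(X)\}$.

## 3. SPECIAL FAMILIES: NORMAL MIXTURES

### 3·1. All location mixtures

Let $\phi$ be the standard normal density on $R^d$, and consider
$$f_\pi(x)=\int\phi(x-\lambda)\,\pi(d\lambda),$$
where $\pi$ ranges over all nonzero measures of mass at most one. Restriction to probability measures does not change $\inf H_n$, because missing mass can be assigned to a normal distribution whose variance tends to infinity. The results therefore cover near-minimisers over probability mixtures as well.

For $|x-y|\le1$ we have $|\partial^\beta\phi(y-\lambda)|\le C_\eta\phi(x-\lambda)^{1-\eta}$, so B2 follows from Jensen's inequality. The model is convex, so B1 holds.

To verify B3, let $\pi_0$ have finitely many atoms $\lambda_1,\ldots,\lambda_k$, with masses $p_1,\ldots,p_k$. Fix disjoint closed balls $V_j$ centred at the atoms. For a measurable function $\zeta$ that is twice continuously differentiable on each $V_j$, put
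$$N(\zeta)=\sup_\lambda e^{-|\lambda|/4}|\zeta(\lambda)|+\max_j\max_{|\beta|\le2}\sup_{V_j}|\partial^\beta\zeta| .$$
The next proof uses a nonnegative polynomial vanishing at the atoms, a device familiar from moment methods (Lindsay, 1989; Wu & Yang, 2020).

**LEMMA 3·1.** *There is a constant $C$, depending only on $\pi_0$ and the $V_j$, such that for all $\pi$, $x$ and $\zeta$,*
$$\Big|\int\zeta(\lambda)\phi(x-\lambda)\,(\pi-\pi_0)(d\lambda)\Big|\le CN(\zeta)e^{|x|}\int_{B_x}|f_\pi-f_{\pi_0}|\,dy. \tag{3.1}$$

*Proof.* Put $\nu(d\lambda)=\phi(x-\lambda)(\pi-\pi_0)(d\lambda)$. This measure is nonnegative away from the atoms of $\pi_0$. Its Laplace transform is
$$P(y)=\int e^{\lambda^Ty}\nu(d\lambda)=\frac{\phi(x)}{\phi(x+y)}(f_\pi-f_{\pi_0})(x+y).$$
Since $\phi(x)/\phi(x+y)\le e^{|x|+1/2}$ on $B_0$, it suffices to show that $|\int\zeta\,d\nu|\le CN(\zeta)\int_{B_0}|P|$.

Let $\chi$ be a smooth radial density that is positive in the interior of $B_0$ and zero elsewhere. Put $L(\lambda)=\int e^{\lambda^Ty}\chi(y)\,dy$, so that $L(\lambda)\ge ce^{|\lambda|/2}$. For any polynomial $q$, integration by parts gives
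$$\Big|\int qL\,d\nu\Big|=\Big|\int P(y)\,q(-\partial)\chi(y)\,dy\Big|\le C_q\int_{B_0}|P|. \tag{3.2}$$

Define $Q=\prod_j|\lambda-\lambda_j|^2$ and $Q_j=\prod_{i\ne j}|\lambda-\lambda_i|^2$. Let $q=\sum_jQ_jl_j$, where $l_j$ is the linear Taylor polynomial of $\zeta/(LQ_j)$ at $\lambda_j$. Then $q$ has degree at most $2k-1$, its coefficients are bounded by $CN(\zeta)$, and it has the same value and gradient as $\zeta/L$ at every atom. Consequently
$$|\zeta/L-q|\le CN(\zeta)Q.$$
On the $V_j$ this is Taylor's theorem. Elsewhere it holds because $Q\ge c(1+|\lambda|)^{2k}$ and $|\zeta/L|\le CN(\zeta)$.

As $Q$ vanishes wherever $\nu$ can be negative,
$$\Big|\int\zeta\,d\nu\Big|\le\Big|\int qL\,d\nu\Big|+CN(\zeta)\int QL\,d\nu .$$
Applying (3.2) to $q$ and to $Q$ completes the proof. □

Take $\zeta(\lambda)=\partial^\beta\phi(x-\lambda)/\phi(x-\lambda)$, for which $N(\zeta)\le C(1+|x|)^m$. Since $f_{\pi_0}$ has Gaussian tails, (3.1) shows that B3 holds whenever the best fitting measure $\pi_0$ has finite support.

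Now suppose that $G$ has density $g=f_{\pi_0}$. Write $\|u\|_g^2=\int u^2g^{\alpha-1}dx$, and let $\mathcal T$ be the closure in this norm of the convex cone
$$\mathcal T_0=\{a(f_\pi-g):a\ge0,\ \pi\text{ of compact support and mass at most }1\}.$$
Let $\dot f$, $J$ and $K$ refer to the regular $k$-component family with parameter $(p_1,\ldots,p_{k-1},\lambda_1,\ldots,\lambda_k)$, evaluated at $\pi_0$. We write $\hat\pi$ for $\hat\theta$.

**THEOREM 3·1.** *Let $0<\alpha\le1$, and let $g=f_{\pi_0}$ for a finitely supported probability measure $\pi_0$ on $R^d$.*

*(i) For the model of all location mixtures, and for every submodel containing $g$, both $E\{nd_\alpha(g,\hat f)\}$ and $ES_n$ are bounded in $n$. For each $j$, the integrals over $V_j$ of $1$, $\lambda-\lambda_j$ and $|\lambda-\lambda_j|^2$ with respect to $\hat\pi-\pi_0$ are $O_p(n^{-1/2})$.*

*(ii) For the full model, $W(ug^{\alpha-1})-\frac12\|u\|_g^2$ has a unique maximiser $U$ over $\mathcal T$, and*
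$$n^{1/2}(\hat f-g)\to U,\qquad 2S_n\to\|U\|_g^2,\qquad\frac{2n}{1+\alpha}d_\alpha(g,\hat f)\to\|U\|_g^2$$
*jointly in distribution, the first in the topology of locally uniform convergence.*

*(iii) The projection of $U$ in $\|\cdot\|_g$ onto the span of the components of $\dot f$ is $\xi^T\dot f$, where $\xi\sim N(0,J^{-1}KJ^{-1})$.*

*Proof.* Condition B4 holds because $\int g^{\alpha/2}<\infty$, and B1–B4 pass to submodels containing $g$. Theorem 2·2 gives the first assertion of (i). For the second, apply (3.1) at $x=0$ with $\zeta=1_{V_j}q/\phi$, for the polynomials $q$ concerned.

For (ii) we show that the local divergence is $I(ug^{\alpha-1})=\frac12\|u\|_g^2$ for $u\in\mathcal T$, and is infinite otherwise. By Theorem 2·2(ii), we may work with locally uniform limits of $u_n=n^{1/2}(f_{\pi_n}-g)$.

If $u\in\mathcal T_0$, then $g+n^{-1/2}u$ is in the model for large $n$. By (2.2) and dominated convergence, the corresponding $nR$ tends to $\frac12\|u\|_g^2$. By B3 and the Arzelà–Ascoli theorem, a sequence in $\mathcal T_0$ that converges in $\|\cdot\|_g$ also converges locally uniformly. A diagonal choice now gives L2 for every $u\in\mathcal T$.

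For L1, suppose that $u_n\to u$ locally uniformly with $nR(\pi_n)$ bounded. Fatou's lemma gives $\liminf nR(\pi_n)\ge\frac12\|u\|_g^2$, so it remains to prove that $u\in\mathcal T$. For integers $r$ so large that $\{|\lambda|<r\}$ contains all the $V_j$, write
$$u_n=u_n^r+z_n^r,\qquad z_n^r(x)=n^{1/2}\int_{|\lambda|>r}\phi(x-\lambda)\,\pi_n(d\lambda).$$
Then $u_n^r\in\mathcal T_0$. Apply (3.1) at the origin with $\zeta(\lambda)=1\{|\lambda|\le r\}\phi(x-\lambda)/\phi(\lambda)$, and then at $x$ with $\zeta(\lambda)=1\{|\lambda|>r\}$. The results are
$$|u_n^r(x)|\le C(1+|x|)^2e^{r|x|}\phi(x)\int_{B_0}|u_n|,\qquad0\le z_n^r(x)\le Ce^{|x|-r/4}\int_{B_x}|u_n| .$$
By the first bound, $\|u_n^r\|_g$ is bounded in $n$. Along a diagonal subsequence, $u_n^r$ therefore has a weak limit $u^r$ for every $r$. This limit lies in $\mathcal T$, since $\mathcal T$ is closed and convex.

The functions $u-u^r$ have finite norm, are nonnegative and decrease with $r$. By the second bound they tend to zero almost everywhere. Dominated convergence gives $\|u-u^r\|_g\to0$, so $u\in\mathcal T$.

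Strict convexity of $I$ makes the maximiser unique, and Theorem 2·1(ii) applies. Optimising along the ray through $U$ gives $W(Ug^{\alpha-1})=\|U\|_g^2$, so $S=\frac12\|U\|_g^2$.

For (iii), every $s=\tau^T\dot f$ is a limit in $\|\cdot\|_g$ of difference quotients belonging to $\mathcal T_0$. Hence $U+as\in\mathcal T$ for all real $a$, and optimality gives $\int Usg^{\alpha-1}=W(sg^{\alpha-1})$. Since $J=\int\dot f\dot f^Tg^{\alpha-1}$ when the model is correct, $\xi=J^{-1}W(\dot fg^{\alpha-1})$. □

The normal law of Basu et al. thus survives as a projection of the limit, although the estimator is not told the number of components.

As an example, take the model of Hartigan (1985), namely $(1-p)\phi+p\phi_\lambda$ with $\phi_\lambda=\phi(\cdot-\lambda)$, $p\in[0,1]$ and $\lambda\in R$. Let $g=\phi$ and $0<\alpha<1$. Suppose that $u_n=n^{1/2}p_n(\phi_{\lambda_n}-\phi)$ converges, with $nR$ bounded. If $\lambda_n$ stays bounded, the limit is in
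$$\mathcal T_1=\{a(\phi_\lambda-\phi):a\ge0,\ \lambda\in R\}\cup\{ax\phi(x):a\in R\}.$$
If $|\lambda_n|\to\infty$, then $p_n\to0$, and integration over $B_{\lambda_n}$ shows that $D/p_n^2\to\infty$. Hence $n^{1/2}p_n\to0$ and the limit is zero. Conditions L1 and L2 now follow as above, so
$$2S_n\to\sup\big[\max\{W(u\phi^{\alpha-1}),0\}^2:u\in\mathcal T_1,\ \|u\|_g=1\big]<\infty$$
in distribution. At $\alpha=0$ the statistic tends to infinity in probability, so Theorem 3·1(i) is false for maximum likelihood.

### 3·2. Distributions outside the model

We keep the model of all location mixtures and take $d=1$. For a best fitting $f_0=f_{\pi_0}$, define the gradient function, as in Lindsay (1983), by
$$\psi(\lambda)=\int\phi(x-\lambda)\{f_0^\alpha(x)\,dx-f_0^{\alpha-1}(x)\,G(dx)\},\qquad\psi_0=\int\psi\,d\pi_0 .$$

**THEOREM 3·2.** *Let $0<\alpha\le1$, and let $G$ be any distribution on the line with $\int e^{ax^2}G(dx)<\infty$ for some $a>\frac12$.*

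*(i) There is a unique best fitting $f_0$, and $\pi_0$ has finite support. Both $E\{nR(\hat\pi)\}$ and $ES_n$ are bounded in $n$, and $\hat f-f_0=O_p(n^{-1/2})$ uniformly on compact sets.*

*(ii) Suppose also that $\psi_0<0$, that $\psi=\psi_0$ only at the $k$ atoms of $\pi_0$, and that $\psi''>0$ at these atoms. Then $\pi_0$ is a probability measure and $n^{1/2}(\hat f-f_0)\to\xi^T\dot f$ in distribution, locally uniformly. Here $\xi\sim N(0,J^{-1}KJ^{-1})$, with $\dot f$, $J$ and $K$ computed for the $k$-component family under $G$.*

*Proof.* Measures of mass at most one form a vaguely compact set, on which $H$ is lower semicontinuous by Fatou's lemma and bounded convergence. A minimiser therefore exists. It is nonzero because $H$ is negative at small multiples of $\phi$, and $f_0$ is unique by B1. Since $f_0(x)\ge c\exp(-x^2/2-C|x|)$, condition B4 holds and $\psi$ is finite and real analytic.

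Write $|\pi|$ for total mass. Differentiating $H$ at $f_0$ in the directions $\phi_\lambda-f_0$ and $-f_0$ gives $\psi\ge\psi_0$ and $\psi_0\le0$. Hence
$$0\le\int(\psi-\psi_0)\,d\pi_0=\psi_0(1-|\pi_0|)\le0,$$
and $\pi_0$ is carried by the zeros of $\psi-\psi_0$.

Integrating over $|x-\lambda/(1+\alpha)|\le1$ shows that the first term of $\psi$ is at least
$$c\exp[-\alpha\lambda^2/\{2(1+\alpha)\}-C|\lambda|].$$
By the moment assumption, for some $\alpha'>\alpha$ the term subtracted from it is at most
$$C\sup_x\phi(x-\lambda)e^{-\alpha'x^2/2}\le C\exp[-\alpha'\lambda^2/\{2(1+\alpha')\}].$$
Thus $\psi(\lambda)>0\ge\psi_0$ for large $|\lambda|$. The analytic function $\psi-\psi_0$ therefore has finitely many zeros. Lemma 3·1 gives B3, and Theorem 2·2 gives (i).

Under the assumptions of (ii), $|\pi_0|=1$ and $\psi(\lambda)-\psi_0\ge c\min\{1,\min_j(\lambda-\lambda_j)^2\}$. With $f=f_\pi$ we have the identity
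$$R(\pi)=\int(\psi-\psi_0)\,d\pi+|\psi_0|(1-|\pi|)+\int r_1\,dx+\int r_2\,dG, \tag{3.3}$$
where
$$r_1=\frac{f^{1+\alpha}-f_0^{1+\alpha}}{1+\alpha}-f_0^\alpha(f-f_0),\qquad r_2=f_0^{\alpha-1}(f-f_0)-\frac{f^\alpha-f_0^\alpha}{\alpha}.$$
Both $r_1$ and $r_2$ are nonnegative by convexity.

Suppose that $nR(\pi_n)$ is bounded. By (3.3), the missing mass $1-|\pi_n|$, the mass outside any fixed neighbourhood of the atoms, and $\int_{V_j}(\lambda-\lambda_j)^2d\pi_n$ are all $O(1/n)$. By Lemma 3·1 we may pass to a subsequence along which
$$n^{1/2}\{\pi_n(V_j)-p_j\}\to a_j,\qquad n^{1/2}\int_{V_j}(\lambda-\lambda_j)\,d\pi_n\to p_jb_j .$$
Then $\sum a_j=0$. Taylor expansion of $\phi$ gives $n^{1/2}(f_{\pi_n}-f_0)\to u=\tau^T\dot f$, where $\tau=(a_1,\ldots,a_{k-1},b_1,\ldots,b_k)$.

In the first term of (3.3), expand $\psi$ on small neighbourhoods of the atoms and use the Cauchy–Schwarz inequality. In the last two terms, use Fatou's lemma. This gives
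$$\liminf nR(\pi_n)\ge\frac12\sum_jp_j\psi''(\lambda_j)b_j^2+\frac12\int u^2\{\alpha f_0^{\alpha-1}dx+(1-\alpha)f_0^{\alpha-2}dG\}.$$

Now move the $k$-component parameter by $n^{-1/2}\tau$. Then $nr_1\le Ce^{C|x|}f_0^{1+\alpha}$ and $nr_2\le Ce^{C|x|}f_0^\alpha$, so by dominated convergence $nR$ tends to the right-hand side above. That expression therefore equals $\frac12\tau^TJ\tau$. It is positive for $\tau\ne0$, because the components of $\dot f$ are linearly independent. Thus L1 and L2 hold with $I(\tau^T\dot ff_0^{\alpha-1})=\frac12\tau^TJ\tau$ and $I=\infty$ elsewhere, and Theorem 2·1 gives (ii). □

Part (i) covers every distribution with bounded support, with no nondegeneracy assumption. Part (ii) applies, for instance, when $G$ is a centred normal distribution with variance less than one. Taking $f_0=\phi$ then gives $\psi=A_1e^{-b_1\lambda^2}-A_2e^{-b_2\lambda^2}$ with $A_2>A_1>0$ and $b_2>b_1>0$, and (3.3) confirms that $\phi$ is the best fit.

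### 3·3. Unknown covariance matrices

Fix $k$ and $\sigma>0$. Let $\mathcal N_k$ consist of all normal mixtures on $R^d$ with at most $k$ components, arbitrary means, and covariance matrices whose eigenvalues are at least $\sigma^2$.

**THEOREM 3·3.** *Let $0<\alpha\le1$ and $g\in\mathcal N_k$, possibly with fewer than $k$ components. For the model $\mathcal N_k$, both $E\{nd_\alpha(g,\hat f)\}$ and $ES_n$ are bounded in $n$, and $\hat f-g=O_p(n^{-1/2})$ uniformly on compact sets.*

The proof rests on an inequality of a type known for exponential sums (Borwein & Erdélyi, 2006). The use of finite generation in proving it is in the spirit of Françoise & Yomdin (1997).

*Proof.* Conditions B1, B2 and B4 are checked as in §3·1. For $f\in\mathcal N_k$ and any $x$, the function $y\mapsto(f-g)(x+y)$ has the form
$$P(y)=\sum_{j=1}^{2k}a_j\exp(\lambda_j^Ty-\tfrac12y^TA_jy),\qquad a_j\in R,\quad\lambda_j\in R^d,\quad\|A_j\|\le\sigma^{-2}.$$
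Condition B3 will follow if $[P]_0\le C\int_{B_0}|P|$ for all such functions.

First let the $\lambda_j$ be bounded. Each $\partial^\beta P$ is a combination of the $2k$ summands, with coefficients that are polynomials in $y$ and $(\lambda_j,A_j)_{j\le2k}$. By Hilbert's basis theorem, the module generated by these vectors of coefficients is generated by those with $|\beta|\le M$, for some $M$.

Every derivative of $P$ is therefore a combination of the entries of $Y=(\partial^\beta P)_{|\beta|\le M}$, with coefficients bounded on $B_0$. In particular, $Y$ satisfies a linear differential equation with bounded coefficients along each ray. Gronwall's inequality gives $c|Y(0)|\le|Y(y)|\le C|Y(0)|$ on $B_0$.

For any sequence of such nonzero functions, $P/|Y(0)|$ thus has a subsequence that converges on $B_0$ with all derivatives. The derivatives of order at most $M$ of the limit never vanish together. The limit is consequently nonzero almost everywhere, since all derivatives of a smooth function vanish at almost every point of its zero set.

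Now allow arbitrary $\lambda_j$, and suppose that $[P_n]_0/\int_{B_0}|P_n|\to\infty$ for some sequence. Along a subsequence, the indices fall into groups such that the differences of the $\lambda_j$ are bounded within groups and diverge between groups. Discard groups whose sum is identically zero. By the first step, along a further subsequence,
$$P_n(y)=\sum_lc_{nl}\exp(b_{nl}^Ty)\,w_{nl}(y),$$
where $c_{nl}>0$, $|b_{nl}-b_{nl'}|\to\infty$ for $l\ne l'$, and $w_{nl}$ converges with all derivatives to a function $w_l$ that is nonzero almost everywhere. Hence
$$[P_n]_0\le C\sum_lc_{nl}(1+|b_{nl}|)^m. \tag{3.4}$$

Let $E_n(y)=\max_lc_{nl}\exp(b_{nl}^Ty)$, and let $v>0$ be the volume of $\{y\in B_0:y_1\ge\frac12\}$. Choose $\epsilon>0$ so that $\min_l|w_l|>2\epsilon$ outside a subset of $B_0$ of volume $v/3$.

For fixed $T$, the points where two of the terms defining $E_n$ have ratio in $[1/T,T]$ lie in slabs whose volume in $B_0$ tends to zero. Taking $T$ large, we find that for large $n$ the inequality $|P_n|\ge\epsilon E_n$ holds outside a set of volume $2v/3$. For each $l$ we also have $E_n\ge c_{nl}\exp(|b_{nl}|/2)$ on a subset of $B_0$ of volume at least $v$. Therefore
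$$\int_{B_0}|P_n|\ge\tfrac13\epsilon v\max_lc_{nl}\exp(|b_{nl}|/2).$$
Together with (3.4), this contradicts the choice of $P_n$. So B3 holds, and Theorem 2·2 applies. □

## 4. CONCLUDING REMARKS

A positive $\alpha$ is usually chosen for protection against outliers. In the normal mixture models above it has a second effect: it suppresses the contribution of remote components, so that the global minimiser has the parametric rate without a bound on the means.

The results have limits. Theorem 2·1 contains the earlier theorem, but the explicit conditions B1–B4 ask for smoothness in $x$ and for tail bounds that the earlier theorem does not need. They are treated only for $0<\alpha\le1$. The constants depend on $G$ and $\alpha$, and no uniformity in either is claimed. Nothing is asserted when the best fitting mixing distribution has infinite support. For the model of §3·3, and for the cases of §3·2 not covered by Theorem 3·2(ii), we have proved the rate but have not identified a limit law.

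## REFERENCES

Basu, A., Harris, I.R., Hjort, N.L. & Jones, M.C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* **85**, 549–559.

Borwein, P. & Erdélyi, T. (2006). Nikolskii-type inequalities for shift invariant function spaces. *Proc. Amer. Math. Soc.* **134**, 3243–3246.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25**, 573–578.

Dacunha-Castelle, D. & Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *Ann. Statist.* **27**, 1178–1209.

Françoise, J.-P. & Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* **146**, 185–205.

Fujisawa, H. & Eguchi, S. (2006). Robust estimation in the normal mixture model. *J. Statist. Plann. Inference* **136**, 3989–4011.

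Gadat, S., Kahn, J., Marteau, C. & Maugis-Rabusseau, C. (2020). Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. *Ann. Inst. H. Poincaré Probab. Statist.* **56**, 1391–1418.

Gassiat, E. & van Handel, R. (2014). The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* **366**, 1047–1072.

Geyer, C.J. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* **22**, 1993–2010.

Hartigan, J.A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, pp. 807–810. Belmont, CA: Wadsworth.

Juárez, S.F. & Schucany, W.R. (2006). A note on the asymptotic distribution of the minimum density power divergence estimator. *IMS Lecture Notes Monogr. Ser.* **49**, 334–339.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces.* Berlin: Springer.

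Lindsay, B.G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11**, 86–94.

Lindsay, B.G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17**, 722–740.

Liu, X. & Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* **31**, 807–832.

Liu, X. & Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* **123**, 61–81.

Roy, S., Basu, S., Ghosh, A. & Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

Saha, S. & Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48**, 738–762.

van der Vaart, A.W. & Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* New York: Springer.

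Wu, Y. & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.

Zhang, Y. & Volgushev, S. (2025). Preprint on the likelihood ratio statistic in nonparametric Gaussian and Poisson mixtures. Cited from memory; no proof above depends on it.
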